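# A Tight Lower Bound for Translation-Invariant Scalable Formulations of M-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity scaling algorithm of Moriguchi and Murota solves the M-convex submodular flow problem when the cost function is scalable. We ask whether other instances can be made scalable by adding variables and arcs. Suppose first that scalability is required at every point of the effective domain, so that it survives translation. An M-convex function with $n$ variables and domain of $\ell_\infty$-diameter $C$ can then be induced through a network from such a function with $nC$ variables, by unary expansion. We prove that this is optimal up to a constant factor. For all $n\ge6$ and $C\ge1$, an exact representation of an explicit M-convex set needs more than $\lfloor n/6\rfloor C/56$ variables, however large the network is, and even if only the scaling factor 2 is required. If scalability is required only at the origin, then $\mathrm{O}(n^2\log(2C))$ variables suffice for every M-convex set. Hence the algorithm applies to the ordinary submodular flow problem, given a feasible flow.

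**Key words.** discrete convex function; submodular flow; scaling; extended formulation; lower bound

## 1 Introduction

In the M-convex submodular flow problem of Murota [14], one minimizes a linear flow cost plus an M-convex function $f$ of the flow boundary. Moriguchi and Murota [12] gave a capacity scaling algorithm for the case where $f$ is *scalable*, that is, $f(\alpha x)$ is M-convex for every positive integer $\alpha$. It takes $\mathrm{O}(F\cdot n^4\log C)$ time, where $n$ is the number of vertices, $F$ is the time to evaluate $f$, and $C$ bounds the capacities and the diameter of $\mathrm{dom}\,f$.

Scalability can fail already in four variables [16]. The general problem is solved in polynomial time by the more elaborate methods of Iwata and Shigeno [9] and of Iwata, Moriguchi and Murota [8]. There is, however, another way to extend the algorithm of [12]. If a function is induced from a scalable one through a network, that network can be attached to the given graph. For example, a convolution of scalable functions can be handled in this way. This paper studies how many variables such a formulation needs.

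Two forms of scalability must be distinguished. The definition in [12] refers to the origin, whereas the algorithm first translates the instance so that the zero flow is feasible. This step requires scalability at the new origin. We call a function *totally scalable* if it is scalable at every point of its effective domain. The classes listed in [12, 13] (linear, separable, quadratic and laminar) are closed under translation and hence totally scalable. So are all valuated matroids. Unary expansion therefore gives every M-convex function with bounded domain a totally scalable formulation with $nC$ variables.

Our main result, Theorem 4.1, is that $\Omega(nC)$ variables are necessary in the worst case for every $n\ge6$. This is exponential in the length of $C$. The example is a product of dilated spanning tree polytopes of $K_4$. We then show in Theorem 5.1 that every bounded M-convex *set* has a formulation with $\mathrm{O}(n^2\log(2C))$ variables that is scalable at the origin. Thus the algorithm of [12] extends to the ordinary submodular flow problem by reformulating the boundary constraint, but no translation-invariant class of scalable functions allows this with polynomially many variables. These results concern the size of exact formulations. They neither improve nor bound from below the best running time for the flow problem, and the second one is not claimed for general functions.

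The closest earlier results concern what can be induced from restricted building blocks. The matroid $M(K_4)$ is not a gammoid [1, 18] and is irreducible under matroid union [10]. Ostrovsky and Paes Leme [17] used it to show that endowed assignment valuations do not exhaust gross substitutes valuations; see also Tran [19]. Husić, Loho, Smith and Végh [6] found valuated matroids that cannot be obtained from unvaluated matroids by induction and contraction. Our building blocks include all valuated matroids, so everything is representable and the obstruction must be quantitative. We know of no earlier lower bound that grows with $C$ in this setting.

The use of potentials and uncrossing in Section 4.3 follows the pattern of [6]. Section 5 borrows from Iwata [7] the idea of adding a strictly concave function of the cardinality before rounding. The main new ingredient is the analysis of parity classes in Section 3.

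## 2 Scalable Formulations

### 2.1 M-convex Functions and Scalability

Let $V$ be a finite set. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and $x(X)=\sum_{v\in X}x(v)$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is *M-convex* if, for $x,y\in\mathrm{dom}\,f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$
A set is M-convex if its $\{0,+\infty\}$-valued indicator function is. All M-convex sets and effective domains below are bounded, and diameter means $\ell_\infty$-diameter. We put $f[-p](x)=f(x)-\langle p,x\rangle$.

An M-convex function $f$ is *$\alpha$-scalable at* $b\in\mathrm{dom}\,f$ if $z\mapsto f(b+\alpha z)$ is M-convex. We call $f$

- *scalable* if $\mathbf 0\in\mathrm{dom}\,f$ and it is $\alpha$-scalable at $\mathbf 0$ for all positive integers $\alpha$;
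- *totally scalable* if it is $\alpha$-scalable at every $b\in\mathrm{dom}\,f$ for all $\alpha$;
- *totally 2-scalable* if it is 2-scalable at every $b\in\mathrm{dom}\,f$.

The same terms apply to sets. The *parity class* of $b$ in a set $B$ is $B\cap(b+2\mathbf Z^V)$.

Minimizers of an M-convex function form an M-convex set. Hence, if $f$ is totally 2-scalable, so is $\arg\min f[-p]$. Totally 2-scalable sets are therefore closed under taking faces. They are also closed under translation, nonempty intersection with an integer box, and deletion of constant coordinates.

### 2.2 Base Polyhedra

For an M-convex set $B\subseteq\mathbf Z^V$, put $\rho_B(X)=\max_{x\in B}x(X)$. This function is submodular, and
$$\mathrm{conv}\,B=\{x\in\mathbf R^V\mid x(V)=\rho_B(V),\ x(X)\le\rho_B(X)\ (X\subseteq V)\},\qquad B=\mathbf Z^V\cap\mathrm{conv}\,B.$$
Every integer-valued submodular function vanishing on $\emptyset$ arises in this way. A set $X$ is *tight* at $x$ if $x(X)=\rho_B(X)$. We use the following standard facts [4, 5, 15].

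**(P1)** The sets tight at a point are closed under union and intersection. Any two nested sets are tight at a common point of $B$.

**(P2)** From any $x\in B$, a point at which $X$ is tight can be reached within $B$ in $\rho_B(X)-x(X)$ steps. Each step adds $\chi_v-\chi_u$ for some $v\in X$ and $u\notin X$.

**(P3)** If $X$ is tight at $x,y\in B$, then the vector equal to $x$ on $X$ and to $y$ elsewhere is in $B$.

**(P4)** ([2]) For M-convex sets $B,B'$, the sum $B+B'$ is M-convex, and $\mathrm{conv}\,B\cap\mathrm{conv}\,B'=\mathrm{conv}(B\cap B')$.

**(P5)** ([3]) Let an integer-valued function $\rho$ satisfy the submodular inequality for all $X,Y$ with $X\cap Y\ne\emptyset$ and $X\cup Y\ne V$. If the system $x(V)=\rho(V)$, $x(X)\le\rho(X)$ $(\emptyset\ne X\subsetneq V)$ has a real solution, it has an integer solution.

The *exchangeability graph* of $B$ at $x$ has vertex set $V$, and an arc $(u,v)$ whenever $u\neq v$ and $x-\chi_u+\chi_v\in B$. It is transitive.

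**Lemma 2.1** ([5], No-shortcut lemma). *Let $(u_1,v_1),\dots,(u_k,v_k)$ be arcs of this graph with distinct end-vertices, such that $(u_i,v_j)$ is not an arc for $i<j$. Then $x+\sum_i(\chi_{v_i}-\chi_{u_i})\in B$.*

### 2.3 Formulations by Networks

Let $G=(V,A)$ be a directed graph with integer capacities $\underline c\le\overline c$ and real costs $\gamma$. Let $\partial\xi(v)$ denote the net outflow at $v$ of $\xi\in\mathbf Z^A$. The M-convex submodular flow problem asks to minimize $\langle\gamma,\xi\rangle+f(\partial\xi)$ subject to $\underline c\le\xi\le\overline c$. Functions and sets used on flow boundaries are assumed to have their domains in the hyperplane of component sum zero.

**Theorem 2.2** ([14], Potential criterion). *A feasible flow $\xi$ is optimal if and only if there is $p\in\mathbf R^V$ such that $\partial\xi\in\arg\min f[-p]$ and each $\xi(a)$ minimizes $\gamma_p(a)\xi(a)$ over $[\underline c(a),\overline c(a)]$. Here $\gamma_p(a)=\gamma(a)+p(u)-p(v)$ for $a=(u,v)$.*

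A *formulation* consists of such a network, a terminal set $T\subseteq V$, a set $W\subseteq V$, and an M-convex function $f$ on $\mathbf Z^W$. Vectors on $T$ and $W$ are extended by zero to $V$. A *solution* is a triple $(\xi,x,y)$ of integer vectors with
$$\underline c\le\xi\le\overline c,\qquad x\in\mathrm{dom}\,f,\qquad y\in\mathbf Z^T,\qquad x-\partial\xi=y.$$
The formulation *represents the function*
$$g(y)=\min\{\langle\gamma,\xi\rangle+f(x)\mid(\xi,x,y)\text{ is a solution}\},$$
and it *represents the set* $\arg\min g$. In particular, a formulation of the indicator function of $B$ represents $B$. If a flow problem on the vertex set $T$ has boundary cost $g$, attaching $G$ gives an equivalent problem with boundary cost $f$.

The *size* of a formulation is $|W|$; the other vertices and the arcs are not counted. A formulation is called scalable, totally scalable or totally 2-scalable if $f$ is. The represented function can be translated without changing $f$, by adding arcs with $\underline c(a)=\overline c(a)$ between terminals.

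**Lemma 2.3** (Unary expansion). *An M-convex function $g$ in $n$ variables, with domain of diameter $C\ge1$, has a totally scalable formulation of size $nC$.*

*Proof.* Translate so that $\mathbf 0\in\mathrm{dom}\,g$. Write each $y(v)$ as a sum of $C$ variables, each confined to $\{0,1\}$ or $\{-1,0\}$, so as to cover the range of $y(v)$. Let $f$ be $g$ evaluated at these sums. Splitting of variables and restriction to a box preserve M-convexity [15, 16]. Distinct points of $\mathrm{dom}\,f$ are never congruent modulo $\alpha\ge2$, so $f$ is totally scalable. Join each new variable to its terminal by an arc of cost zero with capacity interval $[-1,1]$. □

## 3 Parity Classes

Throughout this section $B\subseteq\mathbf Z^V$ is a totally 2-scalable M-convex set, $N=|V|$ and $\rho=\rho_B$. A subset of $V$ is *proper* if it is neither $\emptyset$ nor $V$.

### 3.1 Width of a Parity Class

We first show that a slack of 4, independent of $N$, makes all parity classes nontrivial.

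**Lemma 3.1.** *Suppose that $N\ge2$ and that some $m\in\mathrm{conv}\,B$ satisfies $m(X)\le\rho(X)-4$ for all proper $X$. Then every parity class of $B$ has at least two points.*

*Proof.* By (P5) we may take $m$ integral, and by translation $m=\mathbf 0$. Then $\rho(V)=0$ and $\rho(X)\ge4$ for proper $X$. For $J\subseteq V$ of even cardinality, put $K_J=B\cap(\chi_J+2\mathbf Z^V)$. Every parity class has this form. We prove by induction on $|J|$ that
$$\text{for every proper }X\text{ there is }z\in K_J\text{ with }z(X)\ge3.\tag{3.1}$$
Applied to $X$ and $V\setminus X$, this gives the lemma.

For $J=\emptyset$, take $z=4(\chi_v-\chi_u)$ with $v\in X$ and $u\notin X$.

Let $J\ne\emptyset$ and fix $X$. Choose distinct $u,v\in J$. If $|J\cap X|$ is even, then so is $|J\setminus X|$, and we choose $u,v$ on the same side of $X$. Put $\delta=\chi_u-\chi_v$ and $K=K_{J\setminus\{u,v\}}$. By total 2-scalability, $\mathrm{conv}\,K$ is a base polyhedron. By induction it therefore contains every real vector $w$ with $w(V)=0$ and $w(Z)\le3$ for all $Z\subseteq V$.

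For $\lambda>0$, consider
$$w=\lambda\left(\frac{\chi_X}{|X|}-\frac{\chi_{V\setminus X}}{|V\setminus X|}\right).$$
We have $w(X)=\lambda$, and $w(Z)<\lambda$ for $Z\ne X$. If $|J\cap X|$ is odd, take $\lambda=2$. If it is even, take $\lambda\in(2,3]$ so close to 2 that $w(Z)\le2$ for all $Z\ne X$; recall that $\delta(X)=0$ in this case. In both cases $w\pm\delta\in\mathrm{conv}\,K$, that is,
$$w\in\mathrm{conv}(K+\delta)\cap\mathrm{conv}(K-\delta).$$

Both $K+\delta$ and $K-\delta$ are images of M-convex sets under the map $z\mapsto\chi_J+2z$. By (P4) they have a common point $z$ with $z(X)\ge\lambda$. This integer vector is the midpoint of $z\pm\delta\in B$, so $z\in K_J$. Since $z(X)\equiv|J\cap X|\pmod2$, the choice of $\lambda$ gives $z(X)\ge3$. □

The next proof splits along sets of small slack, as in the familiar argument that dense graphs have highly connected subgraphs [11].

**Lemma 3.2.** *Let $x\in B$ and $Y\subseteq V$. If $z(Y)$ is constant on the parity class of $x$, then $|z(Y)-x(Y)|\le7(N-1)$ for all $z\in B$.*

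*Proof.* Assume $x=\mathbf 0$. Let $[\mathbf 0,z]$ be the smallest box containing $\mathbf 0$ and $z$. Call $z\in B$ *reduced* if $B\cap[\mathbf 0,z]\cap2\mathbf Z^V=\{\mathbf 0\}$. We claim that a reduced $z$ supported in a nonempty set $U$ satisfies
$$\|z\|_1\le14(|U|-1).\tag{3.2}$$

We use induction on $|U|$. If $|U|=1$, then $z=\mathbf 0$ since $z(V)=0$. Otherwise regard $B'=B\cap[\mathbf 0,z]$ as a subset of $\mathbf Z^U$. The parity class of $\mathbf 0$ in $B'$ is a single point. By Lemma 3.1 with $m=z/2$, some proper subset $X$ of $U$ has $\rho_{B'}(X)-z(X)/2<4$. Hence the nonnegative integers
$$a=\rho_{B'}(X),\qquad a'=\rho_{B'}(X)-z(X)$$
satisfy $a+a'\le7$.

Use (P2) in $B'$ to move $\mathbf 0$ and $z$ to points $p$ and $p'$ at which $X$ is tight. By (P3), the vector $w$ equal to $p'$ on $X$ and to $p$ on $U\setminus X$ is in $B'$. It satisfies
$$\|w|_{U\setminus X}\|_1=a,\qquad\|w|_X\|_1\ge\|z|_X\|_1-a'.$$
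While $w$ has a nonzero component outside $X$, apply the exchange axiom to $w$ and $\mathbf 0$ at that component. This lowers by one the absolute values of that component and of one other. After at most $a$ steps we obtain $z_1\in B'$ supported in $X$, with $\|z_1\|_1\ge\|z|_X\|_1-7$.

Interchanging the two sides gives $z_2\in B'$ supported in $U\setminus X$, with $\|z_2\|_1\ge\|z|_{U\setminus X}\|_1-7$. Both vectors are reduced, so
$$\|z\|_1\le14(|X|-1)+14(|U\setminus X|-1)+14=14(|U|-1).$$
This proves (3.2).

By (P2) there is $z\in B$ with $z(Y)=\rho(Y)$ that is nonnegative on $Y$ and nonpositive elsewhere. Every nonzero $w\in B\cap[\mathbf 0,z]$ has $w(Y)>0$, so it is not in the parity class of $\mathbf 0$. Thus $z$ is reduced, and $\rho(Y)=\|z\|_1/2\le7(N-1)$. The same argument applies to $V\setminus Y$. □

### 3.2 Two Tight Sets

The following lemma is the only consequence of scalability needed for the lower bound. Here $\triangle$ denotes symmetric difference.

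**Lemma 3.3.** *Let $S$ and $S'$ be tight at a common point $x\in B$. Put $I=S\cap S'$ and $J=S\cup S'$, and let $B_I$ and $B_J$ be the faces of $B$ on which $I$ and $J$, respectively, are tight. Then there is $Y\subseteq V$ such that $z(Y)$ varies by at most $14(N-1)$ over $z\in B_J$, and $z(Y\triangle S)$ varies by at most $14(N-1)$ over $z\in B_I$.*

*Proof.* Both faces contain $x$ and are totally 2-scalable. Let $H_J$ be the exchangeability graph of $\{z\mid x+2z\in B_J\}$ at the origin, and define $H_I$ likewise. Form a bipartite multigraph $\Gamma$ whose nodes are the weakly connected components of $H_I$ and those of $H_J$. Its edge set is $V$, where $v$ joins the two components containing $v$.

Let $Z\subseteq V$ be the edge set of a cycle of $\Gamma$, possibly of length two. We show that $|Z\cap S|$ is even.

Each component of $H_J$ contains zero or two elements of $Z$. Join each such pair by a shortest undirected path in $H_J$, choosing one arc for each step. No arc joins nonconsecutive vertices of a path. By transitivity, forward and backward arcs alternate along each path. Hence Lemma 2.1 applies to the forward arcs of all the paths, listed in path order. It also applies to the backward arcs, listed in reverse order. We obtain two points of $B_J$, whose midpoint is $x+\sum(\chi_v-\chi_u)$, summed over all the chosen arcs $(u,v)$. This midpoint lies in $B_J$ and is congruent to $x+\chi_Z$ modulo 2.

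In the same way, $B_I$ contains a point congruent to $x+\chi_Z$. So one parity class $K$ of $B$ meets both faces. Since $K$ is a dilated translate of an M-convex set and $I\subseteq J$, (P1) gives $z\in K$ maximizing both $z(I)$ and $z(J)$ over $K$. Then
$$z(S)+z(S')=\rho(I)+\rho(J)=x(S)+x(S').$$
As $S$ and $S'$ are tight at $x$, this forces $z(S)=x(S)$. Hence $|Z\cap S|$ is even.

An edge set that meets every cycle evenly is a cut. Therefore $S=Y\triangle Y'$, where $Y$ is a union of components of $H_J$ and $Y'$ is a union of components of $H_I$. No arc of $H_J$ enters or leaves $Y$. By (P2), $z(Y)$ is constant on the parity class of $x$ in $B_J$. Likewise $z(Y')$ is constant on the parity class of $x$ in $B_I$. Apply Lemma 3.2 to the two faces. □

## 4 A Lower Bound for Totally Scalable Formulations

### 4.1 The Example

Number the triangles of $K_4$ from 1 to 4, and label each edge by the two triangles containing it. The edge set is $E=\{12,13,14,23,24,34\}$, and triangle $i$ is the set $E_i$ of labels containing $i$. The bases of $M(K_4)$ are the three-element sets other than $E_1,\dots,E_4$. Let $r$ be its rank function. The set
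$$Q_C=\{y\in\mathbf Z^E\mid y(E)=3C,\ \ 0\le y(e)\le C\ (e\in E),\ \ y(E_i)\le2C\ (1\le i\le4)\}$$
is M-convex, with submodular function $Cr$ and diameter $C$. Let $B_C$ be a translate of $Q_C$ with a vertex at the origin.

**Theorem 4.1.** *Let $n\ge6$, $C\ge1$ and $q=\lfloor n/6\rfloor$. Let $B\subseteq\mathbf Z^n$ be the product of $q$ copies of $B_C$, with the remaining coordinates equal to zero. Every totally 2-scalable formulation representing $B$ has size at least $q(C/56+1)$.*

Together with Lemma 2.3, this shows that the worst-case minimum size of a totally scalable formulation is $\Theta(nC)$ for $n\ge6$.

Call an M-convex set $P\subseteq\mathbf Z^V$ a *lift* of $Q_C$ if there is a partition $(V_e)_{e\in E}$ of $V$ such that $\{(z(V_e))_{e\in E}\mid z\in P\}$ is a translate of $Q_C$. We write $V_X=\bigcup_{e\in X}V_e$. We first bound the number of variables of a lift, and then find $q$ disjoint lifts in any formulation of $B$.

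### 4.2 Size of a Lift

For a monotone submodular function $\pi$ with $\pi(\emptyset)=0$, put $\pi(Z\mid X)=\pi(Z\cup X)-\pi(X)$. This quantity is nonnegative and nonincreasing in $X$. It satisfies
$$\pi(Z\mid X)\le\pi(Z\cup Z'\mid X)\le\pi(Z\mid Z')+\pi(Z'\mid X).\tag{4.1}$$

**Lemma 4.2.** *Let the ground set $\Omega$ of $\pi$ be partitioned into $\Omega^0,\Omega^1$, with $\pi(\Omega^0)+\pi(\Omega^1)-\pi(\Omega)\le\varepsilon$. If $\pi(Z\mid X)=0$, then*
$$\sum_{s=0,1}\pi(Z\cap\Omega^s\mid X\cap\Omega^s)\le\varepsilon.$$

*Proof.* By submodularity, $\pi(U)+\pi(U')-\pi(U\cup U')$ is nondecreasing in $U\subseteq\Omega^0$ and $U'\subseteq\Omega^1$. Hence
$$\sum_s\pi((Z\cup X)\cap\Omega^s)\le\pi(Z\cup X)+\varepsilon=\pi(X)+\varepsilon\le\sum_s\pi(X\cap\Omega^s)+\varepsilon.\qquad\square$$

**Lemma 4.3.** *If $P\subseteq\mathbf Z^V$ is a totally 2-scalable lift of $Q_C$, then $C\le56(|V|-1)$.*

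*Proof.* We begin by restricting $P$ to a box. For each $e$, take a point of $P$ minimizing $z(V_e)$, and define $l$ on $V_e$ as its restriction. Apply (P2) to that point to make $V_e$ tight, and define $h$ on $V_e$ as the restriction of the result. Then $l\le h$ and $h(V_e)-l(V_e)=C$.

Let $X$ be a basis of $M(K_4)$. Some point of $P$ maximizes $z(V_e)$ for all $e\in X$ and minimizes it for all $e\notin X$. By (P3), we may replace its restrictions to the sets $V_e$ one at a time. Thus $P$ contains the vector equal to $h$ on $V_X$ and to $l$ elsewhere.

Replace $P$ by $P\cap[l,h]$, and translate so that $l=\mathbf 0$. Then $\rho=\rho_P$ is monotone, and
$$\rho(V_X)=Cr(X)\quad(X\subseteq E),\qquad\rho(Z)=h(Z)\quad(Z\subseteq V_X,\ X\text{ a basis}).\tag{4.2}$$

The sets $S=V_{E_1}$ and $S'=V_{E_2}$ are both tight at the point associated with the basis $\{12,14,23\}$. Apply Lemma 3.3, with $I=V_{12}$ and $J=V\setminus V_{34}$, to obtain $Y$. Put
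$$\varepsilon=14(|V|-1),\qquad V_e^1=V_e\cap Y,\qquad V_e^0=V_e\setminus Y.$$
Define $\psi(Z)=\rho(Z\mid V_{14}\cup V_{23})$, so that $\psi(Z\mid X)=\rho(Z\mid X\cup V_{14}\cup V_{23})$. All sums below run over $s=0,1$.

*The face where $J$ is tight.* Its points vanish on $V_{34}$. By (P1), the maximum of $z(Y)$ on this face is $\rho(J\cap Y)$, and the minimum is $\rho(J)-\rho(J\setminus Y)$. Hence Lemma 4.2 applies to $\rho$ on $J$, with $\Omega^1=J\cap Y$. The triangles $E_1$ and $E_2$ give
$$\rho(V_{13}\mid V_{12}\cup V_{14})=\rho(V_{24}\mid V_{12}\cup V_{23})=0.$$
Applying the lemma and enlarging the conditioning sets, we get
$$\sum_s\psi(V_{13}^s\mid V_{12}^s)\le\varepsilon,\qquad\sum_s\psi(V_{24}^s\mid V_{12}^s)\le\varepsilon.\tag{4.3}$$

*The face where $I$ is tight.* Its points equal $h$ on $I$. In the same way, Lemma 4.2 applies to $\pi=\rho(\,\cdot\mid I)$ on $V\setminus I$, with $\Omega^1=(Y\triangle S)\setminus I$. This partition interchanges the superscripts on $V_{13}$ and $V_{14}$, and keeps them on $V_{23}$, $V_{24}$ and $V_{34}$.

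For $i=3,4$ we have $\rho(V_{E_i}\cup I)=3C=\rho(V_{E_i})+\rho(I)$. By submodularity, $\pi$ therefore agrees with $\rho$ on all subsets of $V_{E_i}$. The triangles $E_3$ and $E_4$ give
$$\pi(V_{34}\mid V_{13}\cup V_{23})=\pi(V_{34}\mid V_{14}\cup V_{24})=0,$$
and hence
$$\sum_s\psi(V_{34}^s\mid V_{13}^{1-s})\le\varepsilon,\qquad\sum_s\psi(V_{34}^s\mid V_{24}^s)\le\varepsilon.\tag{4.4}$$

*Combining the two faces.* By (4.1), (4.3) and (4.4),
$$\sum_s\psi(V_{34}^s\mid V_{12}^{1-s})\le2\varepsilon,\qquad\sum_s\psi(V_{34}^s\mid V_{12}^s)\le2\varepsilon.\tag{4.5}$$
Since $\{12,14,23\}$ is a basis, (4.2) gives $\psi(V_{12})=\psi(V_{12}^0)+\psi(V_{12}^1)$. Submodularity and monotonicity give $\psi(Z\cup V_{12}^0)+\psi(Z\cup V_{12}^1)\ge\psi(Z)+\psi(V_{12})$. Therefore
$$\psi(Z)\le\psi(Z\mid V_{12}^0)+\psi(Z\mid V_{12}^1).$$
Apply this to $Z=V_{34}^0$ and $Z=V_{34}^1$, and use (4.5). As $\{14,23,34\}$ is also a basis,
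$$C=\psi(V_{34})\le\psi(V_{34}^0)+\psi(V_{34}^1)\le4\varepsilon=56(|V|-1).\qquad\square$$

### 4.3 Elimination of the Network

*Proof of Theorem 4.1.* Take a totally 2-scalable formulation representing $B$.

*Removing the costs.* Temporarily connect the terminals by a star of zero-cost arcs, with capacity intervals so wide that no feasible flow reaches their ends. The flow problem on this graph, with boundary cost $f$ on $W$ and zero boundary elsewhere, minimizes the cost over all solutions. Theorem 2.2 gives a potential $p$, which is constant on $T$ because of the star.

Since $\langle p,y\rangle=0$, the cost of any solution equals $\langle\gamma_p,\xi\rangle+f[-p](x)$. A solution is thus optimal exactly when it minimizes each arc term and $f[-p]$ separately. Discard the star, fix each arc with $\gamma_p(a)\ne0$ at the appropriate bound, and restrict $x$ to $D=\arg\min f[-p]$, regarded as a subset of $\mathbf Z^V$. The set $D$ is totally 2-scalable, and the vectors $y$ of the remaining solutions form exactly $B$. From now on, capacities and solutions refer to this restricted system. Call an arc *free* if its two bounds differ.

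*Uncrossing.* The set of all vectors $x-\partial\xi$, with $x\in D$ and $\xi$ an integer flow within its bounds, is M-convex by (P4). Its submodular function is $\sigma=\rho_D+\kappa$, where
$$\kappa(S)=\sum_{a\text{ enters }S}\overline c(a)-\sum_{a\text{ leaves }S}\underline c(a).$$
Its points that vanish outside $T$ form $B$. Hence
$$\rho_B(X)=\min\{\sigma(S)\mid S\cap T=X\}\qquad(X\subseteq T).$$
Indeed, the right side is submodular, vanishes on $\emptyset$ and $T$ because $B\ne\emptyset$, and defines $B$.

Call $S$ *exact* if $\sigma(S)=\rho_B(S\cap T)$, and call $S\cap T$ its *trace*. Exact sets have two properties.

(a) Suppose that $S,S'$ are exact and that their traces form a modular pair, meaning that they satisfy the submodular inequality for $\rho_B$ with equality. Then $S\cap S'$ and $S\cup S'$ are exact, and no free arc joins $S\setminus S'$ and $S'\setminus S$. This is because the submodular inequality for $\sigma$, and hence that for $\kappa$, must be an equality.

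(b) Suppose that $S$ is exact and its trace is tight at $y$. Then in any solution $(\xi,x,y)$, the set $S$ is tight at $x\in D$, arcs entering $S$ are at their upper bounds, and arcs leaving $S$ are at their lower bounds. This follows from $x(S)-\partial\xi(S)=\sigma(S)$.

Let $T_k$ consist of the constant terminals and the first $k$ copies of $E$, for $0\le k\le q$. By (a), there are exact sets $Z_0\subseteq\dots\subseteq Z_q$ with traces $T_0,\dots,T_q$. It suffices to prove
$$|W\cap(Z_k\setminus Z_{k-1})|\ge C/56+1\qquad(1\le k\le q).\tag{4.6}$$

*Finding a lift.* Fix $k$ and identify the $k$th copy with $E$. A set with trace $T_{k-1}\cup X$, where $X\subseteq E$, is said to have *type* $X$. Property (a) applies whenever the types form a modular pair for $r$. In $M(K_4)$ this holds for nested sets, for two triangles, for two singletons, and for the complements of two singletons.

Choose exact sets $S_i$ of type $E_i$ for $i=1,\dots,4$. By (a), we may assume $Z_{k-1}\subseteq S_i\subseteq Z_k$. Let $L$ consist of the vertices in at least three of these sets, and $L'$ of those in at least two. Let $V_{ij}$ consist of the vertices in $S_i$ and $S_j$ only. The sets $V_e$ $(e\in E)$ partition $L'\setminus L\subseteq Z_k\setminus Z_{k-1}$, and $e$ is the only terminal in $V_e$.

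Pairwise intersections of the $S_i$ are exact, with singleton types. Triple intersections are therefore exact of type $\emptyset$, and so is their union $L$. Dually, pairwise unions and triple unions are exact. The intersection of the triple unions is $L'$, which is thus exact of type $E$. Now apply the operation $S\mapsto(S\cup L)\cap L'$ to $S_i\cap S_j$, to $S_i$, and to $S_i\cup S_j$. We find that
$$L\cup V_X\text{ is exact of type }X\quad\text{for }X=\{e\},\ E_i,\ E\setminus\{e\}.\tag{4.7}$$

By (a) and (4.7), no free arc joins two different sets $V_e$. The traces of $L$ and $L'$ are tight at every $y\in B$. By (b), in every solution both $L$ and $L'$ are tight at $x$, and the arcs crossing them carry prescribed flows. Consequently $\partial\xi(V_e)$ has the same value $\beta(e)$ in all solutions, and
$$x(V_e)=y(e)+\beta(e)\qquad(e\in E).\tag{4.8}$$

Let $P$ be the projection to $L'\setminus L$ of the face of $D$ on which $L$ and $L'$ are tight. By (P3), $P$ is also obtained from that face by fixing the other coordinates, so it is totally 2-scalable. By (4.8), the image of $P$ under $z\mapsto(z(V_e))_{e\in E}$ contains $B_C+\beta$.

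Conversely, let $X$ be as in (4.7), and take a solution maximizing $y(X)$. By (b), its vector $x$ maximizes $x(L\cup V_X)$ over $D$. Therefore $z(V_X)\le\rho_{B_C}(X)+\beta(X)$ for all $z\in P$. These inequalities, together with the constant value of $z(V_E)$, define $B_C+\beta$.

So $P$ is a lift of $Q_C$. Its coordinates outside $W$ are zero and may be deleted. Lemma 4.3 now gives (4.6). □

For binary matroids, $M(K_4)$ is the only obstruction.

**Corollary 4.4.** *Fix a binary matroid $M$. Let $s(C)$ be the minimum size of a totally scalable formulation of the integer points of $C$ times its base polytope, translated so that a vertex is the origin. Then $s(C)=\Theta(C)$ if $M$ has an $M(K_4)$ minor, and $s(C)\le1$ otherwise.*

*Proof.* An $M(K_4)$ minor gives a face that equals $Q_C$ apart from constant coordinates. Translate so that these coordinates are zero on the face, and remove them from the terminal set. The resulting formulation represents a translate of $Q_C$, so Theorem 4.1 gives the lower bound. Lemma 2.3 gives the upper bound.

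A binary matroid without such a minor is a gammoid [18]. Its base polytope is a projection of a flow polytope. Multiplying capacities and supplies by $C$ and subtracting a fixed flow gives a formulation with $\mathrm{dom}\,f=\{0\}$. □

**Remark 4.5.** For $C=2k$, subtracting $k$ from every coordinate of $Q_C$ gives
$$\{y\in\mathbf Z^E\mid y(E)=0,\ |y(e)|\le k\ (e\in E),\ y(E_i)\le k\ (1\le i\le4)\}.$$
Scaling by $\alpha$ replaces $k$ by $\lfloor k/\alpha\rfloor$, so this set is scalable. Thus the bound $\Omega(nC)$ holds even for sets that are scalable at the origin. In particular, the translation step in [12] needs more than the hypothesis stated there.

## 5 A Small Formulation Scalable at the Origin

### 5.1 Construction

A variable confined to $[0,\alpha)$ is forced to zero by scaling at the origin. We use such variables to relax the submodular inequalities by an amount that grows with $\alpha$.

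Let $B\subseteq\mathbf Z^T$ be an M-convex set with $|T|=n$ and diameter at most $C$, where $C\ge1$. Translate so that $\mathbf 0\in B$, and put $\rho=\rho_B\ge0$. Define
$$\ell=\lceil\log_2C\rceil,\qquad\varphi(k)=\sum_{j=0}^{k-1}(n-j),\qquad R=\varphi(n)=\frac{n(n+1)}2.$$
Take disjoint new sets $U_1,\dots,U_\ell$ of $R$ elements each. Put $U_{>i}=\bigcup_{j>i}U_j$ and $U=U_{>0}$. For $X\subseteq T$ and $0\le i\le\ell$, let
$$\mu(X,i)=\rho(X)+(2^i-1)\varphi(|X|)+R(2^\ell-2^i).$$
Let $P$ be the set of $z\in\mathbf Z^{T\cup U}$ satisfying
$$|z(v)|\le C\quad(v\in T),\qquad0\le z(u)\le2^{j-1}\quad(u\in U_j,\ 1\le j\le\ell),\tag{5.1}$$
$$z(X\cup U_{>i})\le\mu(X,i)\qquad(X\subseteq T,\ 0\le i\le\ell).\tag{5.2}$$
Let $\tilde P$ be obtained by appending the coordinate $z(v_0)=-z(T\cup U)$. Note that $\mathbf 0\in\tilde P$.

The formulation has $V=W=T\cup U\cup\{v_0\}$, and $f$ is the indicator function of $\tilde P$. For each $u\in U_j$ there is an arc $(u,v_0)$ with capacity interval $[0,2^{j-1}]$ and cost $-1$.

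### 5.2 Correctness and Time Complexity

**Theorem 5.1.** *The above is a scalable formulation representing $B$, of size $n+1+\frac12n(n+1)\lceil\log_2C\rceil$.*

*Proof.* We use a standard fact on generalized polymatroids [4, 5, 15]. Consider a family of sets that is closed under union and intersection and contains $\emptyset$ and the ground set. Let $\nu$ be an integer-valued submodular function on it, with $\nu(\emptyset)=0$. Then the integer solutions of the inequalities $z(S)\le\nu(S)$ in an integer box, if there are any, form an M-convex set when the negative of the component sum is appended.

Fix $\alpha\ge1$, and consider the integer vectors $z$ with $\alpha z\in P$. If $\alpha>2^\ell$, the only one is $\mathbf 0$. Otherwise put $t=\lceil\log_2\alpha\rceil\le\ell$. By (5.1), $z$ vanishes on $U_1,\dots,U_t$. The inequalities (5.2) with $i<t$ are then redundant, since
$$\mu(X,i)-\mu(X,t)=(2^t-2^i)(R-\varphi(|X|))\ge0.$$
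What remains is an integer box on $T\cup U_{>t}$ and the system
$$z(X\cup U_{>i})\le\lfloor\mu(X,i)/\alpha\rfloor\qquad(X\subseteq T,\ t\le i\le\ell).\tag{5.3}$$
The sets occurring here form a family of the required kind, and $\mu(\emptyset,\ell)=0$. We check that the right side is submodular.

Take two incomparable sets, indexed by $(X,i)$ and $(X',i')$ with $t\le i\le i'$. Their union and intersection are indexed by $(X\cup X',i)$ and $(X\cap X',i')$. Put
$$a=\varphi(|X\cup X'|)-\varphi(|X|),\qquad a'=\varphi(|X'|)-\varphi(|X\cap X'|).$$
Incomparability implies $X'\not\subseteq X$, so $a'\ge a\ge1$. By submodularity of $\rho$,
$$\mu(X,i)+\mu(X',i')-\mu(X\cup X',i)-\mu(X\cap X',i')\ge(2^{i'}-1)a'-(2^i-1)a.$$
If $i<i'$, the right side is at least $2^i$. If $i=i'$, then also $X\not\subseteq X'$, so $a'\ge a+1$ and the right side is at least $2^i-1$. In both cases it is at least $\alpha-1$.

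For integers with $m_1+m_2\ge m_3+m_4+\alpha-1$, we have
$$\left\lfloor\frac{m_1}\alpha\right\rfloor+\left\lfloor\frac{m_2}\alpha\right\rfloor\ge\frac{m_3+m_4-(\alpha-1)}\alpha>\left\lfloor\frac{m_3}\alpha\right\rfloor+\left\lfloor\frac{m_4}\alpha\right\rfloor-1.$$
So the right side of (5.3) is submodular. This shows that $\tilde P$ is M-convex (the case $\alpha=1$) and scalable.

In any solution $(\xi,x,y)$ we have $\xi(u,v_0)=x(u)$, $y=x|_T$ and $y(T)=0$. When all arcs are saturated, (5.2) becomes
$$y(X)\le\rho(X)+(2^i-1)\varphi(|X|).$$
The strongest of these inequalities are those with $i=0$. Hence a solution with all arcs saturated exists exactly for $y\in B$. These are the solutions of minimum cost. □

**Corollary 5.2.** *Consider an ordinary submodular flow problem, with linear costs and the constraint $\partial\xi\in B$. Given a feasible integer flow and an oracle for $\rho_B$, it reduces in polynomial time to a scalable M-convex submodular flow problem in which the zero flow is feasible. The new instance has $N=\mathrm O(n^2\log(2C))$ vertices, where $C$ bounds the absolute values of the capacities and the diameter of $B$.*

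*Proof.* Subtract the given flow, so that the zero flow is feasible and $\mathbf 0\in B$. Attach the formulation of Theorem 5.1, with its costs multiplied by a number larger than $\sum_a|\gamma(a)|(\overline c(a)-\underline c(a))$. The zero flow remains feasible. Every optimal flow saturates the new arcs, and therefore restricts to an optimal flow of the original problem. Membership in $\tilde P$ is tested by $\ell+1$ submodular function minimizations, one for each $i$ in (5.2). □

No further translation is needed. The algorithm of [12] therefore solves the new instance in $\mathrm O(F\cdot N^4\log(2nC))$ time, where $F$ is the time for this membership test.
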